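# Exact Algorithms for the Shared Multicast Tree Problem

Claude

*Autonomous unpublished manuscript*

### Folding trees, and the role of the path-loss exponent

**Abstract** The Shared Multicast Tree problem (SMT) asks for a single tree along which $k$ out of $n$ wireless devices exchange messages at minimum total power. We ask whether a tree can become cheaper by containing the same device several times, when each occurrence pays for its own transmissions. We prove that it cannot. For arbitrary symmetric power requirements, this gives an exact LP formulation and an algorithm with running time $O(3^kn^2+2^kn^3)$. We then consider requirements equal to distance raised to a fixed exponent $\alpha>1$. For devices in $\mathbb R^d$, with $d\ge2$ fixed, we solve SMT in time $2^{O(n^{1-1/\beta}\log^2n)}$, where $\beta=\min\{\alpha,d\}$. The same bound holds with $\beta=\alpha$ in every metric space whose ratio of largest to smallest distance is polynomial in $n$. For rational $\alpha$, the exponent $1-1/\beta$ is optimal in both settings unless the Exponential Time Hypothesis fails.

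**Keywords** Wireless communication, shared multicast tree, Steiner tree, exact algorithm, separator, Exponential Time Hypothesis

## 1 Introduction

A wireless transmission reaches every device within the range of the sender. A device that forwards a message to several neighbours therefore pays only for the most distant one. The power needed to bridge a distance $r$ is usually modelled as $r^\alpha$, where the *path-loss exponent* $\alpha$ depends on the environment.

In the Shared Multicast Tree problem (SMT), each of $k$ *destinations* sends a message to all the others, and the remaining devices may serve as relays. All messages follow the same tree. The power that a device needs depends on the direction from which a message arrives. Its cost thus depends on how the destinations are distributed over the whole tree.

This dependence makes it difficult to combine partial solutions. In the ordinary Steiner tree problem, overlapping subtrees can be united and the resulting cycles broken at no loss. For SMT, Ivanova and Haugland [5, Fig. 2] show that one of their models becomes incorrect if a relay may have two entering arcs, because a network with a cycle is then cheaper than every tree. Such a relay lies on two routes, but is charged only one power level per message. This suggests a question: *can it pay to use a device several times if every use is charged?*

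We show that it cannot, and use this to determine how fast SMT can be solved. With $n$ devices, the results are as follows.

- For arbitrary non-negative symmetric requirements, SMT has an exact LP formulation with $O(3^kn^2+2^kn^3)$ constraints and can be solved within the same time bound (Proposition 2).
- For fixed $\alpha>1$ and $d\ge2$, SMT in $\mathbb R^d$ can be solved in time $2^{O(n^{1-1/\min\{\alpha,d\}}\log^2n)}$. In an arbitrary metric space, it can be solved in time $2^{O((n^{1-1/\alpha}+\log\Delta)\log^2n)}$, where $\Delta$ is the ratio of largest to smallest distance (Proposition 4).
- For rational $\alpha$, both exponents of $n$ are optimal under the Exponential Time Hypothesis (ETH), even when $\Delta$ is polynomial in $n$ (Proposition 5).

The path-loss exponent thus acts as a dimension. For $\alpha=2$ and polynomial $\Delta$, time $2^{O(\sqrt n\log^2n)}$ suffices in every metric space, and the plane is essentially the hardest case.

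### 1.1 Related work

Minimum-energy broadcast and multicast trees were introduced in [1]. Papadimitriou and Georgiadis [2] proposed using one tree for all sources and gave a logarithmic approximation algorithm. Integer programming methods were developed for the broadcast case in [3] and for SMT in [4,5]. To our knowledge, no algorithm for SMT was known to be fixed-parameter tractable in $k$ or subexponential in $n$.

Our recursion over subsets follows Dreyfus and Wagner [6], and writing such a recursion as an LP is a standard technique [8]. The folding argument in Section 2 resembles cycle cancellation for flows with concave costs, which underlies the method of [7]. Here the costs are maxima at nodes and change when nodes are merged. Repeated use of a node can be strictly beneficial in other multicast models, such as optical networks [9].

Geometric separators give subexponential algorithms for tours and Steiner trees in fixed dimension [10,14]. Sidiropoulos and Sridhar [11] replace the dimension by the fractal dimension of the input. In our setting the input may have any dimension, and the sparsity comes from the objective function. The closest idea is that of Gibson et al. [12] for clustering with minimum sum of radii: one large ball can replace many smaller ones, so a suitable partition of the metric cuts few optimal balls. Folding makes such an exchange possible in a shared tree. We also use the ball-growing technique of Awerbuch [13]. The lower bound starts from results of de Berg et al. [14] and borrows a reduction of Garey and Johnson [15].

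### 1.2 Assumptions and notation

The devices form the node set $V$ of a complete graph $G$, and $D\subseteq V$ is the set of destinations, also called *sources*. We write $n=|V|$ and $k=|D|\ge2$. The power requirements satisfy $p_{ij}=p_{ji}\ge0$ and $p_{ii}=0$. Sections 2 and 3 assume nothing more.

From Section 4 on, the nodes are distinct points of a metric space with distances $|ij|$, and $p_{ij}=|ij|^\alpha$ for a fixed $\alpha>1$. The closed ball with centre $o$ and radius $L$ is $\mathcal B(o,L)$. Hidden constants depend only on $\alpha$ and $d$. Logarithms are binary, and $x^+=\max\{x,0\}$. Arithmetic on distances and requirements takes unit time. ETH [16] asserts that 3-SAT requires time exponential in the number of variables.

Section 2 states the problem and proves the folding result, and Section 3 derives the LP formulation. The structure of optimal trees is studied in Section 4 and exploited in Section 5. Section 6 contains the lower bound, and Section 7 concludes.

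## 2 Shared Multicast Trees and Unfolded Trees

Let $T$ be a tree in $G$ containing $D$. For a source $s$, direct the edges away from $s$. Each node then transmits with the largest requirement among its leaving arcs, where an empty maximum is zero. Let $P_T(s)$ be the sum of these powers, and let
$$c(T)=\sum_{s\in D}P_T(s).$$
This is the objective function of [5].

**Problem 1 (SMT)** Among the trees in $G$ containing $D$, find one of minimum cost $c(T)$.

We denote the minimum by OPT. Deleting a leaf that is not a destination never increases the cost.

An *unfolded tree* is a tree $U$ whose nodes are copies of nodes in $V$. A node may have any number of copies, and the copies inherit its requirements. Exactly one copy of each destination is *marked* and acts as that source. We define $P_U$ and $c(U)$ as above, so each copy pays separately. For an edge $\{u,v\}$, let $k_{u/v}$ be the number of marked nodes on the side of $u$. For a copy $u$ of $i$, put $Q_u=Q_i=\{p_{ij}:j\in V\}$.

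**Lemma 1** *The contribution of a node $u$ to $c(U)$ equals*
$$\min_{q\in Q_u}\Big(kq+\sum_{v\text{ adjacent to }u}k_{u/v}\,(p_{uv}-q)^+\Big).$$

*Proof* For any source and any $q\ge0$, the power of $u$ is at most $q$ plus the sum of $(p_{uv}-q)^+$ over its leaving arcs. The arc $(u,v)$ is used by $k_{u/v}$ sources, so the expression is an upper bound for every $q$.

Now let $q$ be the second largest requirement among the edges at $u$, or zero if $u$ is a leaf. Then $u$ always uses power at least $q$, and at most one edge requires more. Hence equality holds. □

We call $q$ the *base level* of $u$. Suppose that $U$ is rooted, and let $a_v$ be the number of marked nodes in the subtree of $v$. By Lemma 1, $c(U)$ is the minimum over all base levels of
$$\sum_u kq_u+\sum_{(u,v):\ v\text{ child of }u}\big[(k-a_v)(p_{uv}-q_u)^++a_v(p_{uv}-q_v)^+\big].\tag{1}$$

Identifying two copies creates a cycle, and breaking the cycle reverses the direction in which some messages pass through it. The next proof shows that two ways of breaking it have opposite effects.

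**Lemma 2** *Let $u\ne v$ be copies of the same node in an unfolded tree $U$. Suppose there are $g$ sources for which both transmit with power at least $\mu\ge0$. By deleting one edge and identifying $u$ with $v$, one can obtain an unfolded tree of cost at most $c(U)-\mu g^2/(2k)$.*

*Proof* The merged node is marked if $u$ or $v$ is. Let $\pi(s)$ be the smaller of the powers of $u$ and $v$ for source $s$. If $u$ and $v$ are adjacent, contracting their edge saves $\sum_s\pi(s)\ge\mu g$, which suffices.

Otherwise, let $u'$ and $v'$ be the neighbours of $u$ and $v$ on the path between them, and put $x=p_{uu'}$ and $y=p_{vv'}$. Removing $\{u,u'\}$ and $\{v,v'\}$ leaves three subtrees: $A$ containing $u$, $B$ containing $v$, and a middle part $M$. Form $U_1$ from $U$ by deleting $\{v,v'\}$, and $U_2$ by deleting $\{u,u'\}$, identifying $u$ with $v$ in both cases. Let $\sigma_j(s)=P_U(s)-P_{U_j}(s)$. For every source, the nodes of $A-u$ and $B-v$ use the same powers in all three trees.

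Let $a$ be the largest requirement of an edge at $u$ within $A$, and define $b$ likewise for $v$ within $B$. The total power of $M$ in $U$ has a common value $m_1$ for all sources in $A$, and a common value $m_2$ for all sources in $B$. (If a side has no source, use the value obtained by directing $U$ away from that side.) Put
$$\Phi=m_1+(x-a)^+-m_2-(y-b)^+.$$

For a source $s$ in $M$, no node of $M$ gains a leaving arc, and the merged node pays $\max\{a,b\}$ instead of $a+b$. Thus $\sigma_1(s),\sigma_2(s)\ge\pi(s)$.

For a source $s$ in $A$, let $a_s\le a$ be the largest requirement of an arc leaving $u$ within $A$. In $U$, node $u$ pays $\max\{a_s,x\}$ and node $v$ pays $b$. In $U_1$, the merged node pays the larger of these two amounts and $M$ pays at most $m_1$. Hence $\sigma_1(s)\ge\pi(s)$. In $U_2$, the merged node pays at most $a_s+\max\{b,y\}$, while $M$ is entered at $v'$ and pays at most $m_2$. Hence
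$$\sigma_2(s)\ge m_1+(x-a_s)^+-m_2-(y-b)^+\ge\Phi.$$
By symmetry, a source $s$ in $B$ satisfies $\sigma_2(s)\ge\pi(s)$ and $\sigma_1(s)\ge-\Phi$.

Let $k_A,k_B$ count all sources in $A,B$, and let $g_A,g_M,g_B$ count the $g$ given sources in the three parts. Summation gives
$$c(U)-c(U_1)\ge\mu(g_A+g_M)-k_B\Phi,\qquad c(U)-c(U_2)\ge\mu(g_B+g_M)+k_A\Phi.$$
If $k_A=k_B=0$, either tree saves at least $\mu g$. Otherwise, average the inequalities with weights $k_A$ and $k_B$. The terms with $\Phi$ cancel, so one of the trees saves at least
$$\mu\Big(g_M+\frac{k_Ag_A+k_Bg_B}{k_A+k_B}\Big)\ge\mu\Big(g_M+\frac{g_A^2+g_B^2}{k}\Big)\ge\mu\Big(g_M+\frac{(g-g_M)^2}{2k}\Big)\ge\frac{\mu g^2}{2k}.\qquad\square$$

**Proposition 1** *Every unfolded tree $U$ can be transformed in polynomial time into a tree $T$ in $G$ containing $D$, with $c(T)\le c(U)$. Nodes adjacent in $T$ have adjacent copies in $U$.*

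*Proof* Apply Lemma 2 with $\mu=0$ until no node has two copies. □

## 3 An Exact LP Formulation [SMT-U]

By Proposition 1, partial solutions may be joined without checking whether they overlap. For every non-empty $S\subseteq D$, introduce free variables $x^S_{iq}$ and $y^S_{ij}$, where $i,j\in V$ and $q\in Q_i$. With one more variable $z$, the model SMT-U is

$$
\begin{aligned}
\max\ \ &z\\
\text{s.t.}\ \ &x^{\{s\}}_{sq}\le0 && s\in D,\ q\in Q_s, &&(2a)\\
&x^S_{iq}\le x^{S'}_{iq}+x^{S\setminus S'}_{iq} && \emptyset\ne S'\subsetneq S,\ q\in Q_i, &&(2b)\\
&x^S_{iq}\le y^S_{ij}+(k-|S|)(p_{ij}-q)^+ && q\in Q_i, &&(2c)\\
&y^S_{ij}\le x^S_{jq}+kq+|S|(p_{ij}-q)^+ && q\in Q_j, &&(2d)\\
&z\le x^D_{iq}+kq && q\in Q_i, &&(2e)
\end{aligned}
$$

where $i$, $j$ and $S$ take all possible values. Constraint (2b) joins two trees at their roots, and (2c)–(2d) place a new root above an old one.

**Proposition 2** *The optimal value of SMT-U is OPT, and SMT can be solved in time $O(3^kn^2+2^kn^3)$.*

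*Proof* A *partial tree for $S$* is a rooted tree of copies with base levels, in which exactly one copy of each member of $S$ is marked, no other node is marked, and every childless node is marked. Its weight is (1) without the term $kq$ of the root.

Let $\bar x^S_{iq}$ be the least weight of a partial tree for $S$ whose root is a copy of $i$ with base level $q$. Let $\bar y$ and $\bar z$ be the largest values permitted by (2d) and (2e). The two joining operations show that this solution is feasible. By Lemma 1 and Proposition 1, $\bar z=\mathrm{OPT}$.

Conversely, a partial tree is a single marked node, or splits at its root into partial trees for two non-empty sets, or has an unmarked root with one child. Induction on the number of nodes plus marks, using (2a), (2b) and (2c)–(2d) respectively, shows that every feasible solution satisfies $x\le\bar x$. Hence $z\le\bar z$.

To compute $\bar x$, process the sets $S$ by increasing size. Evaluating (2a)–(2b) takes total time $O(3^kn^2)$. For fixed $S$, constraints (2c)–(2d) define a shortest path problem with $O(n^2)$ vertices, $O(n^3)$ arcs and non-negative lengths, which is solved in time $O(n^3)$. Backtracking gives an optimal unfolded tree of polynomial size, and Proposition 1 turns it into a tree. Folding can be interleaved with the backtracking, but it suffices to note that the unfolded tree can be chosen with $O(kn)$ nodes. Indeed, it consists of $O(k)$ paths whose inner nodes are unmarked and of degree two, and a detour between two inner copies of the same node can be removed at no cost. Each of the $O(kn)$ folding steps then takes time $O(kn)$. □

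In particular, SMT is polynomially solvable when $k=O(\log n)$.

## 4 Structure of Optimal Trees

We treat two settings together:

- **(E)** $V\subset\mathbb R^d$ with Euclidean distances and $d\ge2$. Put $\beta=\min\{\alpha,d\}$ and $\ell=\log k$.
- **(M)** $V$ is an arbitrary metric space with distance ratio $\Delta$. Put $\beta=\alpha$ and $\ell=\log(2\Delta)$.

Fix an optimal tree $T$ whose leaves are destinations. Root it at a node whose removal leaves at most $k/2$ destinations in each component, and let $T_i$ be the subtree of $i$. The *range* $r_i$ is the largest distance from $i$ to a child. It is zero if $i$ has no child or is not in $T$. By Proposition 1, no unfolded tree is cheaper than $T$.

### 4.1 Short ranges

**Lemma 3** *Let $o\in V$, and let $I\subseteq\mathcal B(o,L)$ consist of nodes of range at most $L$. Then $\sum_{i\in I}r_i^\alpha\le4(2L)^\alpha$.*

*Proof* We may assume that all ranges in $I$ are positive. Add to $V$ an artificial node $\star$ with zero requirement to every node. For each $i\in I$, insert a copy of $\star$ as the only child of $i$ and as the parent of the former children of $i$.

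No power increases for any source. For a non-root $i\in I$, the power of $i$ drops from $r_i^\alpha$ to zero for all sources outside $T_i$. For the root, the same happens for all sources outside the subtree of its farthest child. In both cases there are at least $k/2$ such sources.

Apply Proposition 1 to the enlarged instance. This gives a tree of cost at most $\mathrm{OPT}-\frac k2\sum_{i\in I}r_i^\alpha$ in which $\star$ occurs at most once and has all its neighbours in $\mathcal B(o,2L)$. Replace $\star$ by an unmarked copy of $o$. For each source, only this copy and its predecessor can pay more, each by at most $(2L)^\alpha$. The result is an unfolded tree of the original instance, so
$$\mathrm{OPT}\le\mathrm{OPT}-\frac k2\sum_{i\in I}r_i^\alpha+2k(2L)^\alpha.\qquad\square$$

**Lemma 4** *If the set $I$ in Lemma 3 has at most $m$ nodes, then $\sum_{i\in I}r_i=O(Lm^{1-1/\beta})$.*

*Proof* For $\beta=\alpha$, this follows from Lemma 3 and Hölder's inequality.

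Otherwise we are in setting (E) with $\beta=d$. For $\rho=L,L/2,L/4,\dots$, the set $I$ is covered by $O((L/\rho)^d)$ balls of radius $\rho$ centred at nodes. By Lemma 3, each ball contains $O(1)$ nodes with range in $(\rho/2,\rho]$. These ranges therefore sum to $O(L(L/\rho)^{d-1})$. Summing over $\rho\ge Lm^{-1/d}$ gives $O(Lm^{1-1/d})$, and each remaining range is at most $Lm^{-1/d}$. □

### 4.2 Long ranges

Lemma 3 controls one scale at a time. To avoid a dependence on the number of scales in setting (E), we use the strict saving in Lemma 2.

**Lemma 5** *There is an $\varepsilon>0$, depending only on $\alpha$, such that for every $\rho>0$, a set of diameter at most $\varepsilon\rho$ contains at most seven nodes of range at least $\rho$.*

*Proof* Call a node $j$ *light* if $T_j$ contains fewer than $k/6$ destinations, and *heavy* otherwise. Let $E_j$ consist of the edges to the children of $j$ if $j$ is light, and of all edges at $j$ if $j$ is heavy. Fix a longest edge in $E_j$, of length $R_j\ge r_j$, and let $S_j$ be the set of sources for which $j$ transmits along it. Then $|S_j|\ge5k/6$ for light $j$, and $|S_j|\ge k/6$ for heavy $j$.

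Suppose that there are eight nodes as in the statement, with $\varepsilon<1$. If two are light, their sets share at least $2k/3$ sources. Otherwise seven are heavy. By inclusion–exclusion, their 21 pairwise intersections have total size at least $7k/6-k$, so two of their sets share at least $k/126$ sources. In either case, name the pair $i,j$ so that $R:=R_j\le R_i$. Note that $|ij|\le\varepsilon R$.

Attach a new copy $i'$ of $i$ to $j$, and move the edges of $E_j$ from $j$ to $i'$. Let $\theta=(1+\varepsilon)^\alpha-1$. The requirement of each moved edge grows by at most $\theta R^\alpha$, and $p_{ij}\le\theta R^\alpha$.

Fix a source. Apart from $j$ and $i'$, only the former predecessor of $j$ can pay more, by at most $\theta R^\alpha$. Let $P$ be the former power of $j$.

- If $j$ is heavy or the source is outside $T_j$, then $j$ now pays at most $\theta R^\alpha$ and $i'$ at most $P+\theta R^\alpha$.
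- Otherwise, $j$ pays at most $P+\theta R^\alpha$ and $i'$ at most $(1+\theta)R^\alpha$.

The cost thus grows by at most $(3\theta+1/6)kR^\alpha$ for a light pair, and by at most $3\theta kR^\alpha$ for a heavy pair.

The fixed edge of $i$ is longer than $|ij|$, so it has not been moved. For every source in $S_i\cap S_j$, both $i$ and $i'$ therefore use power at least $(1-\varepsilon)^\alpha R^\alpha$. Lemma 2 saves at least $\frac29(1-\varepsilon)^\alpha kR^\alpha$ for a light pair, and at least $(1-\varepsilon)^\alpha kR^\alpha/(2\cdot126^2)$ for a heavy pair. For small $\varepsilon$, the saving exceeds the increase in both cases, contradicting optimality. □

**Lemma 6** *Let $o\in V$ and $L>0$. There are $O(\ell)$ nodes $i$ such that $r_i>L$ and $\mathcal B(o,2L)$ contains $i$ or a child of $i$.*

*Proof* In setting (M), let $\rho=2^tL$ for an integer $t\ge0$. The nodes in question with range in $(\rho,2\rho]$ lie in $\mathcal B(o,4\rho)$, so there are $O(1)$ of them by Lemma 3. Only $O(\log(2\Delta))$ values of $t$ occur.

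In setting (E), scale so that $2L=1$. A ball of radius $16\rho$ is covered by $O(1)$ sets of diameter $\varepsilon\rho$. By Lemma 5, it contains $O(1)$ nodes of range at least $\rho$. This accounts for the nodes with $|oi|\le8$.

Every other node $i$ in question has a child $w_i\in\mathcal B(o,1)$, so $r_i\ge|oi|/2$. Each shell $2^t<|oi|\le2^{t+1}$ therefore contains $O(1)$ of them. The children $w_i$ are distinct, so only $O(1)$ of them have range above 1, and we discard their parents. Cover $\mathbb R^d$ by $O(1)$ cones with apex $o$, each of angular diameter at most $\pi/3$. It suffices to show that the remaining nodes in one cone occupy $O(\log k)$ shells.

Let $i,j$ be two such nodes with $x=|oi|$ and $y=|oj|\ge3x$, and put $w=w_j$. Then
$$|ij|^2\le x^2+y^2-xy\le(y-x/3)^2,\qquad |jw|\ge y-1\ge y-x/6,\qquad |iw|\le2x.$$
It follows that $p_{jw}-p_{ij}\ge(x/6)(y/2)^{\alpha-1}$.

Subdivide the edge $\{j,w\}$ by a copy of $i$. For a source outside $T_w$, the power of $j$ does not grow, and the copy pays at most $(2x)^\alpha$. For a source in $T_w$, node $w$ formerly paid at least $p_{jw}$. It now pays at most $(2x)^\alpha$, since $r_w\le1$, and the copy pays $p_{ij}$. As $T_w$ contains a source, optimality gives
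$$(x/6)(y/2)^{\alpha-1}\le k(2x)^\alpha.$$
Hence $y/x=O(k^{1/(\alpha-1)})$, as required. □

### 4.3 Separators

**Proposition 3** *Given $W\subseteq V$ with $m=|W|\ge2$, one can compute in polynomial time, without knowing $T$, at most $m$ partitions of $W$ into two parts of size at most $15m/16$ each. For one of these partitions, only $O(m^{1-1/\beta}\log m+\ell)$ nodes of $W$ have a child in the opposite part.*

*Proof* Let $L>0$ be the least radius for which some ball $\mathcal B(o,L)$ with $o\in W$ contains more than $m/2$ nodes of $W$. Put $\gamma=L/(\lceil\log m\rceil+2)$.

Start with $R=W\cap\mathcal B(o,L)$, and repeat the following step until $R$ is empty. Choose $v\in R$ and the least integer $t\ge0$ such that
$$|R\cap\mathcal B(v,(t+1)\gamma)|\le2\,|R\cap\mathcal B(v,t\gamma)|.$$
Call $R\cap\mathcal B(v,t\gamma)$ a *core*, and remove $\mathcal B(v,(t+1)\gamma)$ from $R$. Since $2^t\le m$, we have $(t+1)\gamma<L$. The cores contain more than $m/4$ nodes in total, and any two cores are more than $\gamma$ apart.

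If some core has at least $m/16$ nodes, let $K$ be this core. By the minimality of $L$, at least $m/2$ nodes of $W$ are then farther than $\gamma$ from $K$. Otherwise, let $K$ be a union of cores with $m/16\le|K|<m/8$. In both cases, $K\subseteq\mathcal B(o,L)$ has at least $m/16$ nodes, and at least $m/16$ nodes of $W$ are farther than $\gamma$ from it.

Let $f(i)$ be the distance from $i$ to $K$. For $x\in[0,\gamma]$, split $W$ into $W'=\{i\in W:f(i)\le x\}$ and its complement. This gives at most $m$ partitions, all balanced as required, and always $W'\subseteq\mathcal B(o,2L)$.

Choose $x$ uniformly at random, and consider the nodes with a child in the opposite part. By Lemma 6, $O(\ell)$ of them have range above $L$. Any other such node $i$ lies in $\mathcal B(o,3L)$ and satisfies $|f(i)-x|\le r_i$, an event of probability at most $2r_i/\gamma$. By Lemma 4, the expected number of these nodes is $O(m^{1-1/\beta}L/\gamma)=O(m^{1-1/\beta}\log m)$. □

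## 5 Decomposition Scheme

A separator node may have many children on both sides, so we cannot afford to enumerate the crossing edges. By (1), however, those children interact only through a few numbers attached to their parent.

Try every node as the root. A *configuration* gives each node $i$ a *label*, which is either "unused" or a triple consisting of a depth in $\{0,\dots,n-1\}$, a count $a_i\in\{0,\dots,k\}$ and a base level $q_i\in Q_i$. The root and all destinations must be used, and the root is the only node of depth zero. The configuration also selects arcs between used nodes, each increasing the depth by one. It must satisfy two *node conditions*:

1. Every used node other than the root has exactly one entering arc.
2. The count of a used node $i$ is the sum of the counts of its children, plus one if $i\in D$.

The arcs of a configuration form a rooted tree containing $D$, and its counts are the numbers of destinations in the subtrees. With the cost defined by (1), the cheapest configuration has cost OPT.

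**Proposition 4** *For fixed $\alpha>1$, SMT can be solved deterministically in time $2^{O(n^{1-1/\beta}\log^2n)}$ in setting (E) with fixed $d$, and in time $2^{O((n^{1-1/\alpha}+\log\Delta)\log^2n)}$ in setting (M).*

*Proof* A *subproblem* consists of disjoint sets $W,X\subseteq V$ and a *prescription*. For each $x\in X$, the prescription specifies its label, the number (0 or 1) of arcs entering it from $W$, and the sum (at most $k$) of the counts of its children in $W$.

A solution labels $W$ and selects admissible arcs having one end in $W$ and the other in $W\cup X$. It must satisfy the node conditions on $W$ and the prescription on $X$. Its cost consists of the terms of (1) for these arcs and for the nodes of $W$. The whole problem is the case $W=V$, $X=\emptyset$.

If $|W|\le1$, solve the subproblem by enumeration. Otherwise, enumerate

- a partition $(W',W'')$ from Proposition 3;
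- a set $Z\subseteq W$ within the size bound of that proposition, and labels for its nodes;
- the arcs with one end in $Z$ and the other in $X\cup Z$, at most one entering each node;
- prescriptions for the pairs $(W'\setminus Z,\,X\cup Z)$ and $(W''\setminus Z,\,X\cup Z)$.

Keep a choice if all labels agree and if the enumerated arcs and the two new prescriptions together satisfy the node conditions on $Z$ and the old prescription on $X$. Solve the two new subproblems recursively, storing all results, and return the cheapest combination, if there is one.

Every returned combination is a solution, and each term of its cost is counted once. Conversely, label $T$ with its depths, counts and best base levels. Call a subproblem *consistent* if all neighbours of $W$ in $T$ lie in $W\cup X$ and the prescription agrees with $T$. For a consistent subproblem, choose the good partition of Proposition 3, and let $Z$ consist of the nodes with a child in the opposite part. No edge of $T$ joins $W'\setminus Z$ to $W''\setminus Z$, so the choice that follows $T$ produces two consistent subproblems. By induction, the returned cost is at most the cost of the corresponding part of $T$. With the correct root, the final solution is therefore optimal.

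At recursion depth $t$ we have $|W|\le(15/16)^tn$. The size bounds on $Z$ along a recursion path thus sum to
$$b=O\big((n^{1-1/\beta}+\ell)\log n\big),$$
and $|X|\le b$. A pair $(W,X)$ is determined by the partitions, separators and sides chosen along its path, so $n^{O(b)}$ pairs occur. Each pair has $n^{O(b)}$ prescriptions, and each subproblem involves $n^{O(b)}$ choices. The total time is $n^{O(b)}$. In setting (E), $\ell=\log k=O(n^{1-1/\beta})$. □

## 6 Lower Bounds

We use the following results of de Berg et al. [14, Table 1]. Under ETH, Feedback Vertex Set in induced subgraphs of the grid $\mathbb Z^2$ with $N$ vertices cannot be solved in time $2^{o(\sqrt N)}$. For fixed $d\ge3$, Connected Vertex Cover in induced subgraphs of $\mathbb Z^d$ cannot be solved in time $2^{o(N^{1-1/d})}$. Their reductions construct the grid coordinates.

**Lemma 7** *Fix $d\ge2$. Let $\Gamma$ be a connected subgraph of $\mathbb Z^d$ with $N$ edges, and let $D$ be a set of at least two vertices that meets every edge. Under ETH, the minimum number $\tau$ of edges in a subtree of $\Gamma$ containing $D$ cannot be computed in time $2^{o(N^{1-1/d})}$.*

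*Proof* We have $\tau=|D|+|F|-1$, where $F$ is a smallest set of other vertices for which $\Gamma[D\cup F]$ is connected. Let $H$ be an induced grid graph, which we may assume to be connected with at least two edges.

For $d\ge3$, proceed as in [15]. Scale $H$ by two, subdivide each edge, and let $D$ consist of the midpoints. Then $\Gamma[D\cup F]$ is connected exactly when $F$ is a connected vertex cover of $H$.

For $d=2$, take every unit square with a corner in $H$, and join its centre to its four corners. The map $(x,y)\mapsto(x+y,x-y)$ turns this connected graph $\Gamma$ into a grid subgraph. Let $D=V(\Gamma)\setminus V(H)$.

Since $H$ is induced, a side of a square that has an end in $H$ but is not an edge of $H$ has its other end in $D$. Walking along the boundary of a face of $H$ therefore shows that the vertices of $D$ in that face induce a connected subgraph. Contracting these subgraphs gives the vertex–face incidence graph of $H$. Thus $\Gamma[D\cup F]$ is connected exactly when deleting $F$ merges all faces of $H$, that is, when $H-F$ is a forest.

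In both cases $N=O(|V(H)|)$. □

**Proposition 5** *Fix $d\ge2$ and a rational $\alpha>1$. Under ETH, SMT in $\mathbb R^d$ cannot be solved in time $2^{o(n^{1-1/\alpha})}$ if $\alpha<d$, or in time $2^{o((n/\log n)^{1-1/d})}$ if $\alpha\ge d$. This holds even when $\Delta$ is polynomial in $n$.*

*Proof* Take $\Gamma$ and $D$ from Lemma 7. We fill the edges with relays, placed densely enough that leaving the edges does not pay, and more densely still near the vertices.

*Construction.* A ball of radius $\rho\ge1/4$ meets at most $\min\{N,O(\rho^d)\}\le\Lambda\rho^\alpha$ edges, for a suitable $\Lambda=\Theta(1+N^{1-\alpha/d})$. Choose

- a constant integer $M$ with $4d\,2^\alpha M^{1-\alpha}\le1$;
- a spacing $h$ such that $1/h$ is a multiple of $4M$, $\ 3\Lambda h^{\alpha-1}\le1$ and $1/h=O(\Lambda^{1/(\alpha-1)})$;
- the least integer $J$ with $2^{-J}\le h/(4N)$.

On every edge, place a node at each point whose distance from an end is a multiple of $h$ or equals $2^{-j}(1+t/M)$, for integers $2\le j\le J$ and $0\le t\le M$. The destinations are the vertices in $D$. Then
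$$n=O\big(N\Lambda^{1/(\alpha-1)}+N\log N\big),\tag{3}$$
and $\Delta$ is polynomial in $N$.

A *link* is the segment between consecutive nodes of an edge, and its *weight* is its length raised to the power $\alpha$. The links of each edge have the same total weight $\omega$. No link is longer than $h$, and those in the middle half of an edge have length $h$. Hence $h^\alpha\le\omega\le h^{\alpha-1}$.

The links incident with vertices of $\Gamma$ are called *innermost*. Their total weight is $2N2^{-J\alpha}\le\omega/2$. For $x<1/2$, the other links that meet the ball of radius $x$ around a vertex have total weight at most
$$2d\sum_{j:\,2^{-j}\le x}M(2^{-j}/M)^\alpha\le4dM^{1-\alpha}x^\alpha\le(x/2)^\alpha.\tag{4}$$

We claim that
$$\tau-\tfrac12\le\frac{\mathrm{OPT}}{k\omega}\le\tau.\tag{5}$$
The upper bound follows by using all links of a minimum Steiner tree of $\Gamma$.

*Selecting links.* For the lower bound, take any feasible tree $T$ and source $s$. Root $T$ at $s$ and define the ranges accordingly, so that $P_T(s)=\sum_ir_i^\alpha$. Let $x_i$ be the distance from $i$ to the nearest vertex of $\Gamma$. A node with positive range is *wide* if $r_i\ge1/4$, a *corner node* if $x_i\le r_i<1/4$, and *local* otherwise. A local node and its children lie in the interior of one edge.

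Let $E_2$ be the set of edges met by the balls $\mathcal B(i,r_i)$ of wide nodes. Then
$$3\omega|E_2|\le3h^{\alpha-1}\Lambda\sum_{i\text{ wide}}r_i^\alpha\le\sum_{i\text{ wide}}r_i^\alpha.\tag{6}$$

Select all innermost links. For each corner node $i$, with nearest vertex $v$, also select all links meeting $\mathcal B(v,2r_i)$. These links connect $i$ to its children, and by (4) they add weight at most $r_i^\alpha$. On each edge, the links selected so far form two end segments.

Finally, on every edge $e\notin E_2$, select the links spanned by arcs leaving local nodes. These arcs form node-disjoint arborescences. The root of such an arborescence differs from $s$, and its parent is neither local nor wide. The root is thus the child of a corner node and lies in an end segment of $e$. Every new link spanned by the arborescence is spanned by the path from its root to its node farthest from that end. This path uses at most one arc leaving each node, and the links spanned by an arc leaving $i$ have total weight at most $r_i^\alpha$. Hence the last step adds weight at most $\sum_{i\text{ local}}r_i^\alpha$.

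Let $E_1$ be the set of edges all of whose links are selected. We have shown that
$$\omega|E_1|\le\omega/2+\sum_{i\text{ not wide}}r_i^\alpha.\tag{7}$$

*Restoring connectivity.* The union of the selected links and the edges of $E_2$ connects the ends of every arc leaving a node that is not wide. Every child of a wide node lies on an edge of $E_2$. Each destination is therefore connected in this union to $s$ or to an edge of $E_2$. A simple path between vertices of $\Gamma$ uses whole edges only, so the destinations lie in at most $|E_2|+1$ components of $(V(\Gamma),E_1\cup E_2)$.

Since $D$ meets every edge, consecutive destinations on any path in $\Gamma$ are at most two edges apart. As $\Gamma$ is connected, the components can be merged one at a time with at most two edges per merge. Thus $\tau\le|E_1|+3|E_2|$. By (6) and (7), $\omega\tau\le\omega/2+P_T(s)$, and summing over $s$ proves (5).

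By (5), evaluating the cost of an optimal tree to polynomial precision determines $\tau$. For $\alpha<d$, (3) gives $n^{1-1/\alpha}=O(N^{1-1/d})$. For $\alpha\ge d$, it gives $n=O(N\log N)$. Lemma 7 completes the proof. □

Applying Proposition 5 with $d>\alpha$ also gives a lower bound for general metrics. Together with Proposition 4, we obtain

**Corollary 1** *Fix a rational $\alpha>1$ and assume ETH. The infimum of the numbers $\delta$ for which SMT can be solved in time $2^{O(n^\delta)}$ is $1-1/\min\{\alpha,d\}$ in $\mathbb R^d$, for every fixed $d\ge2$. In metric spaces with polynomially bounded distance ratio, it is $1-1/\alpha$.*

## 7 Conclusion and Future Work

A shared multicast tree gains nothing from using a device repeatedly when each use is charged. This allows overlapping partial solutions to be combined, which gives an exact LP formulation whose size is exponential only in the number of destinations. It also justifies the exchange arguments behind the subexponential algorithm. In three-dimensional space, for example, the optimal exponent under ETH rises from $1/2$ at $\alpha=2$ to $2/3$ at $\alpha=3$ and stays there.

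The algorithms have not been implemented. For the largest instances in [5], with $n=16$ and $k=8$, the quantity $3^kn^2+2^kn^3$ is below three million, so a computational comparison appears worthwhile. Our lower bound relies on non-destinations, and we do not know whether the same exponents are optimal in the broadcast case $D=V$. It also remains to close the polylogarithmic gap in the exponent between Propositions 4 and 5.
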